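# Above the Amplification Threshold, Near-Optimality of Greedy Recruitment on Block Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a platform broadcasts one message per round to speed up peer recruitment on a labeled network. The greedy policy is known to be a constant-factor approximation when the discount $\gamma$ and the amplification $\rho$ satisfy $\gamma(1+\rho)<1$. We show that this condition cannot be refined into an exact computable criterion. We study labeled stochastic block models with a fixed number of blocks, two messages, unit weights and any fixed boost factor above one. The population $n$ tends to infinity, degrees and seed sets grow polynomially, and the horizon is at least $\ln^2 n$. Whenever $\gamma(1+\rho)>1$, it is undecidable whether greedy is a constant-factor approximation on a given block model with amplification below $\rho$. Neither answer is even semi-decidable. In one construction, greedy itself executes an arbitrary program: its reward is within a constant factor of optimal if the program halts, and within a factor $n^{0.01}$ of sending no messages otherwise. In another, the network is Erdős–Rényi and the labels are nearly fair coin flips: greedy is $0.99$-optimal if the program runs forever, and loses a polynomial factor if it halts.

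## 1. Introduction

Two strands of research meet in this paper. One studies how a platform can steer a recruitment process that it does not control directly. The other shows that products of a few fixed matrices can encode arbitrary computations (Blondel & Tsitsiklis, 2000).

Anonymous (n.d.) introduced *message-driven recruitment* (MDR) to model digital public-health campaigns. In each round the platform sends one message to all active users, and recruitment becomes briefly more likely along ties that match it. They ask when a simple policy is good enough. Their main positive answer is that the greedy policy has a constant approximation factor if $\gamma(1+\rho)<1$. Here $\rho$ bounds the extra recruitment per round that one new user can cause.

This condition is sufficient but crude, since $\rho$ is a maximum over all users and messages. Their examples in which greedy fails use very large boosts and a growing number of messages. By contrast, greedy beats their baselines on labeled stochastic block models with boost factor two. Such a model is described by one finite table of numbers. It is therefore natural to look for a better parameter of that table, perhaps an average or a spectral quantity, that tells exactly when greedy is near-optimal in large populations. We prove that, for polynomially growing degrees and seed sets, no computable parameter does so.

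**Our approach.** We regard one message as the default and each use of the other as a *pulse*. Recruited users stay active, so the block counts retain a record of past pulses. We choose the table so that this record evaluates any prescribed polynomial of the waiting times between pulses. If the polynomial feeds into the one-step gain, it programs the greedy policy. If it feeds into long-run growth, it hides a Diophantine equation in the planning problem.

**Our contributions.** The following hold in the large-population regime of Section 3.2, for every boost factor $\kappa>1$ and all $\gamma,\rho$ with $\gamma(1+\rho)>1$.

- **Greedy can run any program.** It is undecidable whether greedy is within a constant factor of the best policy or within an arbitrarily small power of $n$ of the worst one. The exponent of the resulting gap does not depend on the program (Theorem 4.1).
- **Erdős–Rényi networks are already hard.** With equal baseline probabilities and nearly unbiased labels, it is undecidable whether greedy is $(1-\xi)$-optimal or polynomially suboptimal, for any fixed $\xi\in(0,1)$ (Theorem 4.2).
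- **There is no exact criterion.** Neither the success nor the failure of greedy can always be certified. The threshold is sharp: when $\gamma(1+\rho)\le1$, greedy succeeds on every table with amplification below $\rho$ (Corollary 5.1).

## 2. Related work

**Greedy policies for diffusion and recruitment.** Classical guarantees rest on submodularity (Kempe et al., 2003) or adaptive submodularity (Golovin & Krause, 2011). Kong et al. (2026) give a greedy guarantee for allocating a referral budget. MDR lacks adaptive submodularity, and the closest work to ours is Anonymous (n.d.). Besides the guarantee above, they prove NP-hardness and inapproximability using boosts that grow with the network, and give worst-case examples for greedy. They also define the labeled version of the stochastic block model (Holland et al., 1983) that we use. We know of no earlier lower bound for MDR on that model.

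**Undecidability for matrix products and dynamics.** Blondel & Tsitsiklis (2000) showed that one cannot decide whether a joint spectral radius exceeds one. Rote (2024) notes that this persists for two positive matrices, and a recent preprint treats stability in continuous time (arXiv:2612.44214). Planning under partial observation is undecidable (Madani et al., 2003). Piecewise affine maps and influence systems can simulate Turing machines (Koiran et al., 1994; Chazelle, 2015).

These results do not directly apply here. Permanent activation and small amplification force our matrices to be close to the identity, and a small boost forces them to be entrywise close to each other. The switching rule must be the greedy rule, and the computation must survive the noise of a random process on a random graph. As in Cubitt et al. (2015), each instance is finite, and the undecidable property concerns the limit of a family.

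**Tools that we borrow.** We use Conway's (1987) FRACTRAN and the undecidability of Hilbert's tenth problem (Matiyasevich, 1993). Counting subsequences by triangular matrices is the Parikh-matrix construction (Mateescu et al., 2001). Diophantine equations have been encoded in subsequence counts (Seki, 2012) and in probabilistic automata (see Bell, 2019). Hiding signed matrices inside positive ones is due to Turakainen (1969). Repeating a profitable word with resets in between follows Blondel & Tsitsiklis (2000).

## 3. Model

**Notation.** Count vectors are rows, and $\mathbf 1$ is the all-ones column. We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector and the maximum absolute row sum of a matrix, so that $\|XM\|\le\|X\|\,\|M\|$. Euclidean and spectral norms are written $\|\cdot\|_2$. Matrix inequalities are entrywise. "With high probability" means with probability tending to one over the sampled instance.

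### 3.1. Message-driven recruitment

We use MDR with unit weights, two messages $a,b$, and multiplicative boost $\kappa$. Each edge $(u,v)$ of a directed graph has a baseline probability $p_{uv}$ and a set of labels contained in $\{a,b\}$. Under action $\ell\in\{a,b,\emptyset\}$, its probability $p_{uv}(\ell)$ is $\min\{1,\kappa p_{uv}\}$ if it carries label $\ell$, and $p_{uv}$ otherwise. Non-edges have probability zero.

In round $t$, a policy sees the active set $\mathbf S^{(t)}$ and picks an action $\ell$. Each inactive node $v$ then becomes permanently active, independently, with probability $q_v=1-\prod_{u\in\mathbf S^{(t)}}(1-p_{uv}(\ell))$. The objective is

$$\widetilde R_T(\pi)=\mathbb E_\pi\sum_{t=1}^T\gamma^{t-1}\big(|\mathbf S^{(t)}|-|\mathbf S^{(1)}|\big).$$

The policy $\pi_{\rm greedy}$ maximizes the expected number of recruits in the current round, breaking ties arbitrarily. The policy $\pi_{\rm empty}$ always picks $\emptyset$. Let $\mathrm{OPT}$ be the maximum of $\widetilde R_T$ over all adaptive policies that know the instance.

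The *amplification* of an instance is the largest increase in expected one-round recruitment caused by adding one node to the active set. It is at most $\max_{u,\ell}\sum_vp_{uv}(\ell)$. If it is at most $\rho$ and $\gamma(1+\rho)<1$, then Theorem 5.1 of Anonymous (n.d.) implies

$$\widetilde R_T(\pi_{\rm greedy})\ge(1-\gamma)\big(1-\gamma(1+\rho)\big)\,\mathrm{OPT}.\tag{1}$$

### 3.2. Labeled block models

Fix rationals $\gamma,\sigma\in(0,1)$, $\rho>0$ and $\kappa>1$. Fix also a degree scale $d=d(n)\in[n^\sigma,n]$ and a horizon $T=T(n)\ge\ln^2n$. Put $s=n^\sigma$.

**Definition 3.1 (Table).** A *table* consists of a number of blocks $Q$, a rational $p_0>0$, and rationals $\omega_{ij},\theta_{ija},\theta_{ijb}\in[0,1]$ for all blocks $i,j$. Its instance on $n$ nodes is generated by the following independent choices.

- Each node joins a uniformly random block and is a seed with probability $s/n$.
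- An ordered pair of distinct nodes in blocks $i,j$ is an edge with probability $\omega_{ij}d/n$.
- Such an edge has baseline probability $p_0/d$ and carries label $\ell$ with probability $\theta_{ij\ell}$.

With $\theta_{ij\emptyset}=0$, the *mean matrices* of the table are

$$A_\ell(i,j)=\frac{p_0}{Q}\,\omega_{ij}\big(1+(\kappa-1)\theta_{ij\ell}\big),\qquad M_\ell=I+A_\ell.\tag{2}$$

Conversely, any nonnegative rational matrices with $A_\emptyset\ne0$ and $A_\emptyset\le A_\ell\le\kappa A_\emptyset$ for $\ell=a,b$ come from a table: take $p_0=Q\max_{i,j}A_\emptyset(i,j)$ and solve (2).

A table is *$\rho$-bounded* if $\|A_\ell\|<\rho$ for all $\ell$. Its instances then have amplification below $\rho$ with high probability (Lemma A.1).

**Definition 3.2 (Safe table).** Let $\alpha_n=\widetilde R_T(\pi_{\rm greedy})/\mathrm{OPT}$ on the sampled instance, with $0/0=1$. A table is *safe* if there is a constant $c>0$ such that $\alpha_n\ge c$ with high probability.

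## 4. Hardness

We give two reductions from the halting problem for Turing machines on empty input. In the first, halting makes greedy succeed.

**Theorem 4.1 (Greedy runs any program).** *Suppose $\gamma(1+\rho)>1$. There is $c>0$, depending only on $\gamma,\rho,\kappa,\sigma$, with the following property. For every $\xi>0$, an algorithm converts any Turing machine into a $\rho$-bounded table such that, with high probability:*

1. *if the machine halts, then $\alpha_n=\Omega(1)$, with a constant depending on the table;*
2. *if it does not halt, then $\alpha_n\le n^{-c+\xi}$ and $\widetilde R_T(\pi_{\rm greedy})\le n^{\xi}\,\widetilde R_T(\pi_{\rm empty})$.*

*The number of blocks is an absolute constant.*

**Interpreting the gap.** Messages only increase probabilities, so by a monotone coupling no policy does worse than $\pi_{\rm empty}$. The two cases therefore lie near opposite ends of the range of possible rewards. For sufficiently large constant $\kappa$, the proof allows any

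$$c<(1-\sigma)\,\frac{\ln(\gamma(1+\rho))}{\ln(1+\rho)}.$$

This bound approaches $1$ as $\gamma\to1$ and $\sigma\to0$.

**Proof sketch (see Section B.1).** Message $a$ boosts ties to users who recruit others. Message $b$ boosts ties to users who recruit nobody. We balance their immediate gains, except for a small signal determined by earlier pulses. After a waiting time $\Delta$, the signal first turns positive when the next waiting time reaches the least integer among $f_1\Delta<f_2\Delta<\cdots$, for fixed fractions $f_i$. This performs one step of a FRACTRAN program. While the program runs, waiting times grow geometrically and greedy almost always sends $b$. Halting triggers four consecutive pulses, which lock greedy into sending $a$.

In the second reduction, halting makes greedy fail, and the blocks affect only the labels.

**Theorem 4.2 (Erdős–Rényi networks).** *Suppose $\gamma(1+\rho)>1$. For every $\xi\in(0,1)$, an algorithm converts any Turing machine into a $\rho$-bounded table with all $\omega_{ij}=1$ and all $\theta_{ija},\theta_{ijb}$ within $\xi$ of $1/2$, such that, with high probability:*

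1. *if the machine does not halt, then $\alpha_n\ge1-\xi$;*
2. *if it halts, then a fixed periodic schedule earns at least $n^{c'}$ times the reward of greedy, where $c'>0$ depends on the table.*

*The number of blocks is an absolute constant.*

**Proof sketch (see Section B.2).** A pulse slightly lowers immediate recruitment, so greedy avoids pulses during the growth phase. The lasting effect of the pulses is a positive combination of values of $1-2D^2$ at their waiting times, where $D$ is an integer polynomial. If $D$ has no root in positive integers, pulses cannot accelerate growth. If it has one, a burst of pulses spaced according to that root gains a factor greater than one. The burst can be repeated $\Theta(\log n)$ times before saturation.

## 5. Limits of parameterized guarantees for greedy

A real parameter of tables is *computable* if an algorithm can approximate it to any requested accuracy. Examples include average row sums, spectral radii and joint spectral radii of the mean matrices.

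**Corollary 5.1 (No exact criterion).** *If $\gamma(1+\rho)\le1$, every $\rho$-bounded table is safe. If $\gamma(1+\rho)>1$, then among $\rho$-bounded tables:*

1. *neither the safe nor the unsafe tables are recursively enumerable;*
2. *there is no computable parameter $\hat\rho$ for which safety is equivalent to $\hat\rho<1$, or to $\hat\rho\le1$;*
3. *for every $\xi\in(0,1)$, any algorithm that accepts only safe tables fails to accept some table with $\alpha_n\ge1-\xi$ with high probability.*

*Proof.* For the first claim, apply (1) with a number strictly between $\max_\ell\|A_\ell\|$ and $\rho$.

Now let $\gamma(1+\rho)>1$. The non-halting machines are not recursively enumerable. Theorem 4.1 with $\xi<c$ reduces them to the unsafe tables, and Theorem 4.2 reduces them to the safe tables. This proves item 1. Item 2 follows because both $\hat\rho<1$ and $\hat\rho>1$ are semi-decidable. An algorithm violating item 3, run on the tables of Theorem 4.2, would accept exactly the non-halting machines. ∎

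## 6. Conclusion and Discussions

Up to the amplification threshold, greedy is a constant-factor approximation on every block model in our regime. Arbitrarily close above it, the same question is undecidable, even with two messages and weak boosts. The sufficient condition behind (1) can still be broadened, but every checkable sufficient condition will miss networks on which greedy is almost optimal.

The results have limits. They are asymptotic, and the numbers of blocks are large constants. The tables are finely tuned, so we make no claim about randomly perturbed tables. Our degrees grow polynomially and our seeds are a vanishing fraction of the population, whereas the experiments of Anonymous (n.d.) use small degrees and a fixed seed fraction. The cases of bounded degree and of reciprocal ties remain open.

## References

Anonymous. Optimizing message-driven recruitment on networks. Manuscript under review at ICML, n.d.

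arXiv:2612.44214. Uniform stability of continuous-time switched linear systems is undecidable. Preprint.

Bell, P. C. Polynomially ambiguous probabilistic automata on restricted languages. arXiv:1902.09407, 2019.

Blondel, V. D. and Tsitsiklis, J. N. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.

Chazelle, B. Diffusive influence systems. *SIAM Journal on Computing*, 44, 2015.

Conway, J. H. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer, 1987.

Cubitt, T. S., Pérez-García, D., and Wolf, M. M. Undecidability of the spectral gap. *Nature*, 528, 2015.

Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

Holland, P. W., Laskey, K. B., and Leinhardt, S. Stochastic blockmodels: First steps. *Social Networks*, 5, 1983.

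Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Koiran, P., Cosnard, M., and Garzon, M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

Kong, L., et al. Reaching hidden populations: Generative frontier planning for peer-referral recruitment. arXiv:2606.08360, 2026.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

Mateescu, A., Salomaa, A., Salomaa, K., and Yu, S. A sharpening of the Parikh mapping. *RAIRO Theoretical Informatics and Applications*, 35, 2001.

Matiyasevich, Y. *Hilbert's Tenth Problem*. MIT Press, 1993.

Rote, G. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

Seki, S. Absoluteness of subword inequality is undecidable. *Theoretical Computer Science*, 418, 2012.

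Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Turakainen, P. Generalized automata and stochastic languages. *Proceedings of the AMS*, 21, 1969.

## A. Helper lemmas

### A.1. From networks to matrix products

Fix a table, let $n$ be large, and put $\eta=n^{-\sigma/3}$. Let $\mathbf V_i$ denote block $i$ and let $P_\ell=(p_{uv}(\ell))$. Let $\bar P_\ell$ have entry $QA_\ell(i,j)/n$ on $\mathbf V_i\times\mathbf V_j$. In the next two lemmas, implicit constants depend only on $Q,\kappa,p_0$.

**Lemma A.1 (Regularity).** *With high probability, for all $i,j,\ell$:*

- *(R1) each block contains $(1\pm\eta)s/Q$ seeds;*
- *(R2) $\sum_{v\in\mathbf V_j}p_{uv}(\ell)=A_\ell(i,j)+O(\eta)$ for every $u\in\mathbf V_i$;*
- *(R3) $\|P_\ell-\bar P_\ell\|_2\le2\eta$.*

*Proof.* Since $\eta^2s=n^{\sigma/3}$, Chernoff bounds give (R1) and $|\mathbf V_j|=(1\pm\eta)n/Q$. Condition on the blocks. The off-diagonal entries of $P_\ell$ are independent, lie in $[0,\kappa p_0/d]$, and have means given by $\bar P_\ell$. By Bernstein's inequality, each sum in (R2) is within $\eta$ of its mean except with probability $\exp(-\Omega(\eta^2d))$. A union bound gives (R2).

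For (R3), we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_k$ be independent centered $n\times n$ matrices with $\|Y_k\|_2\le R$, and suppose $\sum\mathbb EY_kY_k^\top$ and $\sum\mathbb EY_k^\top Y_k$ have spectral norm at most $V$. Then

$$\Pr\Big[\big\|\textstyle\sum Y_k\big\|_2\ge\eta\Big]\le2n\exp\Big(-\frac{\eta^2/2}{V+R\eta/3}\Big).$$

Taking one summand per entry of $P_\ell-\mathbb EP_\ell$ gives $R,V=O(1/d)$, so the bound tends to zero. The diagonal of $\bar P_\ell$ contributes only $O(1/n)$. ∎

From now on, the instance satisfies (R1)–(R3).

**Lemma A.2 (One round).** *Let the active set $\mathbf S$ have block counts $X$. Under action $\ell$, the expected vector of new recruits differs from $XA_\ell$ by $O(\eta|\mathbf S|+|\mathbf S|^2/n)$.*

*Proof.* Put $\psi=\mathbf 1_{\mathbf S}^\top P_\ell$ and $\bar\psi=\mathbf 1_{\mathbf S}^\top\bar P_\ell$. For inactive $v$ we have $\psi_v-\psi_v^2/2\le q_v\le\psi_v$. By (R2),

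$$\sum_{v\in\mathbf V_j}\psi_v=(XA_\ell)_j+O(\eta|\mathbf S|).$$

Also $\bar\psi_v=O(|\mathbf S|/n)$, and (R3) gives $\|\psi-\bar\psi\|_2\le2\eta|\mathbf S|^{1/2}$. Hence both $\sum_{v\in\mathbf S}\psi_v$ and $\sum_v\psi_v^2$ are $O(\eta|\mathbf S|+|\mathbf S|^2/n)$. ∎

Let $X_t$ be the block counts of $\mathbf S^{(t)}$. Call a run *typical* if, in each round $t\le\ln^2n$, the number recruited in each block is within $\eta\|X_t\|$ of its conditional mean.

Given the past, each such number is a sum of independent indicators, with total mean $O(\|X_t\|)$. Since $\|X_t\|\ge s/2$, Bernstein's inequality shows that under any policy a run is atypical with probability $\exp(-\Omega(n^{\sigma/3}))$. Atypical runs therefore contribute $o(1)$ to the reward. A typical run with actions $w_1,w_2,\dots$ satisfies, for $t\le\ln^2n$,

$$X_{t+1}=X_tM_{w_t}+E_t,\qquad\|E_t\|\le C\big(\eta+\|X_t\|/n\big)\|X_t\|,\tag{3}$$

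where $C$ depends only on $Q,\kappa,p_0$.

For an infinite word $w$ of actions, define the *mean trajectory* by $\bar X_1=(s/Q)\mathbf 1^\top$ and $\bar X_{t+1}=\bar X_tM_{w_t}$. A sequence $(s_t)$ is an *envelope* of $w$, with constants $K\ge1$ and $\lambda>1$, if

$$s_1=s,\qquad s_{t+1}\ge\lambda s_t,\qquad\|M_{w_j}\cdots M_{w_{t-1}}\|\le Ks_t/s_j\quad(j\le t).$$

**Lemma A.3 (Tracking).** *There is $K'$, depending only on $K,\lambda,Q,\kappa,p_0$, with the following property. Let $(s_t)$ be an envelope of $w$ and put $\mathrm{err}_t=K'(\eta t+s_t/n)$. Suppose $t\le\ln^2n$ and $\mathrm{err}_t\le1$. On a typical run whose first actions are $w_1,\dots,w_{t-1}$:*

1. *$\|X_t-\bar X_t\|\le\mathrm{err}_t\,s_t$;*
2. *the expected gain of each action $\ell$ in round $t$ is within $\mathrm{err}_t\,s_t$ of $\bar X_tA_\ell\mathbf 1$.*

*Proof.* We induct on $t$. The induction hypothesis gives $\|X_j\|\le(K+1)s_j$ for $j<t$. Unrolling (3) and using $\|X_1-\bar X_1\|\le\eta s$, we obtain

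$$\|X_t-\bar X_t\|\le Ks_t\Big(\eta+C(K+1)^2\sum_{j<t}(\eta+s_j/n)\Big).$$

Since $\sum_{j<t}s_j\le s_t/(\lambda-1)$, this is $O((\eta t+s_t/n)s_t)$, with a constant independent of $K'$. Lemma A.2 and $\|A_\ell\|\le\kappa p_0$ then give a bound of the same form in item 2. Choose $K'$ larger than both constants. ∎

In particular, greedy follows $w$ as long as $\mathrm{err}_t\le 1$ and $\bar X_tA_{w_t}\mathbf 1$ exceeds every other $\bar X_tA_\ell\mathbf 1$ by more than $2\,\mathrm{err}_t\,s_t$.

For a finite word $w$, let $M_w$ be the corresponding product. For $x>1$ define

$$\chi(x)=\sigma+(1-\sigma)\max\{0,\log_x(\gamma x)\}.$$

This equals $\sigma$ for $x\le1/\gamma$ and is strictly increasing for $x\ge1/\gamma$.

**Lemma A.4 (Rewards).** *Let $x>1$.*

1. *If $\gamma x>1$ and $\|M_w\|=O(x^{|w|})$ over all finite words, then $\mathrm{OPT}=O(n^{\chi(x)})$.*
2. *Suppose $w$ has an envelope $s_t=\Theta(sx^t)$ with $\|\bar X_t\|=\Omega(s_t)$. Suppose that, on typical runs, $\pi$ follows $w$ while $s_t\le\delta n$, for a constant $\delta>0$. Then $\widetilde R_T(\pi)=\Omega(n^{\chi(x)})$. If $\gamma x>1$, then $\widetilde R_T(\pi)=\Theta(n^{\chi(x)})$.*

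*Proof.* In item 1, every realized word has the envelope $sx^{t-1}$, with the same constants. In both items, Lemma A.3 gives $\|X_t\|=O(sx^t)$ on typical runs until $sx^t=\Omega(n)$. After that, the bound is trivial. If $\gamma x>1$, then

$$\sum_t\gamma^t\min\{n,sx^t\}=O\big(n\gamma^{\log_x(n/s)}\big)=O(n^{\chi(x)}).$$

This proves the upper bounds.

For the lower bound, take the last $t$ with $s_t\le\delta'n$, where $\delta'\le\delta$ is a sufficiently small constant. Then $t=\log_x(n/s)+O(1)$, and Lemma A.3 gives $\|X_t\|=\Omega(n)$. This round contributes $\Omega(n\gamma^{\log_x(n/s)})$. A constant round with $\|\bar X_t\|\ge3s$ contributes $\Omega(s)$. The larger contribution is $\Omega(n^{\chi(x)})$. ∎

### A.2. Evaluating polynomials of waiting times

In a word over $\{a,b\}$, a *pulse* is a round with letter $a$.

**Lemma A.5 (Pulse counter).** *Let $F_1,\dots,F_J$ be rational polynomials, with $F_j$ in $j$ variables, and let $\varepsilon>0$ be rational. One can compute strictly upper triangular matrices $G_a,G_b$, a row $g$ and a column $h$, all with rational entries in $[-\varepsilon,\varepsilon]$, and a rational $c_0>0$, such that the following holds. For any word $w$ over $\{a,b\}$ and any reals $m_t$, the recurrence*

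$$y_{t+1}=y_t(I+G_{w_t})+\mathbb 1[w_t=a]\,m_tg,\tag{4}$$

*started from zero, satisfies*

$$y_th=c_0\sum_{j=1}^J\ \sum_{\substack{t_1<\dots<t_j<t\\ t_1,\dots,t_j\text{ pulses}}}m_{t_1}F_j(t_2-t_1,\dots,t_j-t_{j-1},t-t_j).\tag{5}$$

*The first coordinate of $y_t$ is $y_t^{(1)}=\varepsilon\sum_{\text{pulses }t_1<t}m_{t_1}$. The dimension depends only on $J$ and a bound on the degrees.*

*Proof.* Expand $F_j$ in the basis $\prod_{i=1}^j\binom{x_i-1}{e_i}$, with each $e_i$ at most the degree bound. To each basis element associate the pattern $a*^{e_1}a*^{e_2}\cdots a*^{e_j}$, where $*$ matches either letter.

Give each pattern one coordinate per position. Put $\varepsilon$ in $g$ at its first coordinate. Set $G_\ell(i,i+1)=\varepsilon$ when its position $i+1$ matches $\ell$. All other entries are zero.

By induction, coordinate $i$ equals $\varepsilon^i$ times a weighted count of the occurrences of the first $i$ symbols as a subsequence before round $t$. An occurrence starting at $t_1$ has weight $m_{t_1}$.

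Fix the rounds $t_1,\dots,t_j$ matched to the symbols $a$, and let $x_1,\dots,x_j$ be the arguments in (5). The wildcards can be placed in $\prod_i\binom{x_i-1}{e_i}$ ways. So a linear combination of the patterns' last coordinates equals the double sum in (5). Scale it by a small $c_0$ to obtain $h$. ∎

**Storing the counter in block counts.** Suppose $(N,y)$ has $Q'$ coordinates, indexed from $0$. Let $B$ be the invertible matrix whose row $0$ is $\mathbf 1^\top/Q'$ and whose row $i\ge1$ is the difference of unit vectors $\mathbf e_i-\mathbf e_0$. Then $X=(N,y)B$ has coordinate sum $N$, and $X(i)=N/Q'+y^{(i)}$ for $i\ge1$. It is uniform when $y=0$. Let $U$ have all entries $1/Q'$. For scalars $\lambda_0,\lambda_1$,

$$B^{-1}\,\mathrm{diag}(\lambda_0,\lambda_1I)\,B=\lambda_1I+(\lambda_0-\lambda_1)U.\tag{6}$$

## B. Deferred proofs

In both proofs, fix a rational $\mu$ with $1/\gamma-1<\mu<\rho$ and put $\Lambda=1+\mu$. Thus $\gamma\Lambda>1$.

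### B.1. Proof of Theorem 4.1

**Growth rates.** Choose positive rationals $\zeta,r$ with

$$\mu+\zeta<\rho,\qquad\mu/\kappa<r<\mu,\qquad\mu-r<(\kappa-1)\zeta.\tag{7}$$

Put $\lambda=1+r$, $\lambda_a=\Lambda$ and $\lambda_b=\lambda_\emptyset=\lambda$. We prove the theorem with $c=\chi(\Lambda)-\chi(\lambda)>0$. For large $\kappa$, we may take $\mu$ close to $\rho$ and $r\le1/\gamma-1$. This gives the range of $c$ stated after the theorem.

Fix a positive $\delta<\min\{\xi,\sigma/3,1-\sigma\}$. Choose a rational $\beta\in(\lambda^{-\delta/2},1)$ so close to $1$ that the matrices $A^\circ_\ell=\lambda_\ell(\beta I+(1-\beta)U)-I$ satisfy

$$0<A_b^\circ<A_a^\circ<\kappa A_b^\circ.\tag{8}$$

This is possible uniformly in the dimension. The diagonal entries tend to $r$ and $\mu$, and the off-diagonal entries have ratio $\Lambda/\lambda\in(1,\kappa)$.

**The program.** A FRACTRAN program is a list of positive fractions $\phi_1,\dots,\phi_k$. It repeatedly replaces a positive integer $N$ by the first integer among $\phi_1N,\dots,\phi_kN$, and stops if there is none. We use the following consequence of Conway (1987). There is a fixed list such that, from any Turing machine, one can compute a starting value $N_0$ on which the list stops if and only if the machine halts.

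Put $\phi_{k+1}=1$. Choose a prime $p>2\max_{i,j\le k+1}\phi_i/\phi_j$ that divides no denominator. Set $f_i=p^i\phi_i$ and $L=f_{k+1}=p^{k+1}$. Then

$$2<f_1<\dots<f_k<L.$$

Moreover, if $\Delta$ is $N$ times a power of $p$, then $f_i\Delta$ is an integer exactly when $\phi_iN$ is.

Let $D_0$ be a common denominator of the $f_i$, and define

$$F(x_1,x_2,x_3)=1-2\Big[(x_2-1)(x_2-Lx_1)\prod_{i=1}^{k+1}D_0(x_3-f_ix_2)\Big]^2.$$

At integer points, $F$ equals $1$ or is at most $-1$.

**The target word.** Let $\Delta_{\min}$ be a large power of $p$, chosen in Lemma B.1. Set $\Delta_1=\Delta_{\min}N_0$ and $\Delta_2=p\Delta_1$. For $i\ge2$, let $\Delta_{i+1}$ be the least positive integer $x$ with $F(\Delta_{i-1},\Delta_i,x)=1$. Explicitly:

- if $\Delta_i\in\{1,L\Delta_{i-1}\}$, then $\Delta_{i+1}=1$;
- otherwise, $\Delta_{i+1}$ is the least integer among $f_1\Delta_i,\dots,f_{k+1}\Delta_i$.

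Thus $\Delta_2,\Delta_3,\dots$ follow the program up to powers of $p$. If the program stops, the next gap is $L$ times the previous one, and all later gaps equal $1$.

Define rounds $\tau_0<\tau_1<\cdots$ by $\tau_2=0$ and $\tau_i-\tau_{i-1}=\Delta_i$. Let $w^*$ have letter $a$ at these rounds and $b$ elsewhere. The rounds $\tau_0,\dots,0$ form a fictitious history, which we will encode in the table. If the machine halts, $w^*$ is eventually constant and equal to $a$. Otherwise the gaps at least double each time, so rounds $1,\dots,t$ contain at most $\log_2t$ pulses.

Fix an integer

$$W\ge\beta^{-4}\Big(1+\sum_{x_1,x_2,x_3\ge1}\beta^{x_1+x_2+x_3}|F(x_1,x_2,x_3)|\Big).$$

With all $t_i$ ranging over pulses of $w^*$, define the signal

$$\Phi_t=\sum_{t_1<t_2<t_3<t}\beta^{t-t_1}F(t_2-t_1,t_3-t_2,t-t_3)+W\sum_{t_1<t_2<t_3<t_4<t}\beta^{t-t_1}.$$

**Lemma B.1 (The signal reproduces the word).** *There is a choice of $\Delta_{\min}$, independent of $N_0$, such that for all $t\ge1$ we have $|\Phi_t|\ge\frac12\beta^{t-\tau_0}$, and $\Phi_t>0$ exactly when $w_t^*=a$. If the machine halts, then $\Phi_t\ge1$ for all large $t$.*

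*Proof.* Let $\tau_i<t\le\tau_{i+1}$, where $i\ge2$.

Suppose first that $i\ge3$ and $\Delta_{i-2}=1$. All later gaps equal $1$, so rounds $t-4,\dots,t$ are pulses. The second term of $\Phi_t$ is at least $W\beta^4$. By the choice of $W$, we get $\Phi_t\ge1$. This covers all large $t$ when the machine halts.

In the remaining cases, consider the term of the last three pulses:

$$\beta^{t-\tau_{i-2}}F(\Delta_{i-1},\Delta_i,t-\tau_i).$$

Its magnitude is at least $\beta^{t-\tau_{i-2}}$. It is negative for $t<\tau_{i+1}$ and positive for $t=\tau_{i+1}$. If $i=2$, there are no other terms.

If $i\ge3$, put $\Delta=\Delta_{i-2}\ge\Delta_{\min}$. The gaps up to $\Delta$ at least double each time, and every gap is at most $L$ times its predecessor. Hence $t-\tau_0\le5L^3\Delta$. Every other term, in either sum, has $t_1\le\tau_{i-3}=\tau_{i-2}-\Delta$. Their total magnitude is therefore at most

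$$\beta^{t-\tau_{i-2}}\cdot\beta^\Delta\,\mathrm{poly}(\Delta),$$

where the polynomial depends only on $F,W,L$. Choose $\Delta_{\min}$ so that $\beta^\Delta\mathrm{poly}(\Delta)\le1/2$ for all $\Delta\ge\Delta_{\min}$. ∎

**The table.** Apply Lemma A.5 with $F_1=F_2=0$, $F_3=F$, $F_4=W$ and a small $\varepsilon$. The dimension is an absolute constant. Starting from $\hat y_{\tau_0}=0$, define

$$\hat y_{t+1}=\beta\big(\hat y_t(I+G_{w_t^*})+\mathbb 1[w_t^*=a]\,g\big).$$

The sequence $\beta^{-t}\hat y_t$ obeys (4) with weights $\beta^{-t}$. Hence (5) gives $\hat y_th=c_0\Phi_t$. The vector $\hat y_1$ is computable from $N_0$ and tends to zero with $\varepsilon$.

Create a set $H$ of blocks, one per coordinate of $(m,y)$, and one further block $Z$. Represent count vectors on $H$ as $(m,\,y-m\hat y_1)B$. Then $m$ is the total count on $H$, and uniform vectors correspond to $y=m\hat y_1$. For $\ell\in\{a,b\}$, define $M_\ell$ on $H\times H$ by the linear map

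$$m\mapsto\lambda_\ell m,\qquad y\mapsto\beta\lambda_\ell\big(y(I+G_\ell)+\mathbb 1[\ell=a]\,mg\big).$$

Define the column of $A_\ell$ from $H$ to $Z$ by the linear functional

$$\zeta m+yh\quad\text{for }\ell=a,\qquad(\zeta+\mu-r)m\quad\text{for }\ell=b.$$

Row $Z$ of $A_\ell$ is zero.

As $\varepsilon\to0$, equation (6) shows that $A_\ell\to A_\ell^\circ$ on $H\times H$. The entries from $H$ to $Z$ tend to $\zeta$ and $\zeta+\mu-r$, respectively. By (7) and (8), all sufficiently small $\varepsilon$ give

$$0<A_b<A_a<\kappa A_b\ \text{ on }H\times H,\qquad0<A_a<A_b<\kappa A_a\ \text{ on }H\times\{Z\},$$

together with $\|A_a\|,\|A_b\|<\rho$. The reduction halves $\varepsilon$ until these inequalities hold. It then sets $A_\emptyset=\min\{A_a,A_b\}$ entrywise. By Section 3.2, these matrices define a $\rho$-bounded table.

**The best and worst policies.** On $H\times H$, the matrix $M_\ell$ is nonnegative with all row sums $\lambda_\ell$, including for $\ell=\emptyset$. Each unit in $H$ adds at most $\rho$ to $Z$ per round. Hence every word $w$ has the envelope

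$$s_t=s\prod_{1\le j<t}\lambda_{w_j},\qquad K=1+\rho/(\lambda-1).$$

Its mean trajectory has total $m_t=(1-1/Q)s_t$ on $H$. Apply Lemma A.4(1) with $x=\Lambda$, and Lemma A.4(2) to the constant words with letters $a$ and $\emptyset$. This gives

$$\mathrm{OPT}=\Theta(n^{\chi(\Lambda)}),\qquad\widetilde R_T(\pi_{\rm empty})=\Omega(n^{\chi(\lambda)}).\tag{9}$$

**The greedy policy.** The initial mean counts are uniform. Thus the mean trajectory of $w_1^*w_2^*\cdots$ has $y_t=m_t\hat y_t$ for all $t\ge1$, and

$$\bar X_t(A_a-A_b)\mathbf 1=c_0m_t\Phi_t,\qquad\bar X_t(A_a-A_\emptyset)\mathbf 1=(\mu-r)m_t.$$

By Lemma B.1, the action $w_t^*$ beats both alternatives at $\bar X_t$ by $\Omega(\beta^ts_t)$.

*Case 1: the machine halts.* Then $\inf_{t\ge1}|\Phi_t|>0$, so the margin is $\Omega(s_t)$. By Lemma A.3, greedy follows $w^*$ on typical runs until $s_t$ reaches a constant fraction of $n$. Since $w^*$ is eventually $a$, we have $s_t=\Theta(s\Lambda^t)$. Lemma A.4(2) and (9) give $\alpha_n=\Omega(1)$.

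*Case 2: the machine does not halt.* Put $t^*=\lfloor(1-\sigma-\delta)\log_\lambda n\rfloor$. There are $O(\log\log n)$ pulses up to round $t^*$. So for $t\le t^*$,

$$s_t\le s\lambda^tn^{o(1)},\qquad\mathrm{err}_t\le n^{-\delta+o(1)},\qquad\beta^t\ge n^{-\delta/2}.$$

The margin dominates the error, so greedy follows $w^*$ through round $t^*$ on typical runs. These rounds contribute at most

$$n^{o(1)}s\max\{1,(\gamma\lambda)^{t^*}\}\le n^{\chi(\lambda)+o(1)}.$$

All later rounds together contribute

$$O(n\gamma^{t^*})=O\big(n^\delta s(\gamma\lambda)^{t^*}\big)=O(n^{\chi(\lambda)+\delta}).$$

Since $\delta<\xi$, comparison with (9) proves both claims of item 2. ∎

### B.2. Proof of Theorem 4.2

We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form (Matiyasevich, 1993). From a Turing machine one can compute an integer polynomial $D(x_1,\dots,x_J)$ that has a root in positive integers if and only if the machine halts. Both $J$ and the degree bound are absolute constants.

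**The table.** Apply Lemma A.5 with $F_J=1-2D^2$ and all other polynomials zero. Use one block per coordinate of $(m,y)$, and represent count vectors as

$$X=(N,y)B,\qquad N=m-\varepsilon y^{(1)}.$$

For $\ell\in\{a,b\}$, define $M_\ell$ by

$$m\mapsto\Lambda m+\mathbb 1[\ell=a]\,yh,\qquad y\mapsto y(I+G_\ell)+\mathbb 1[\ell=a]\,mg.\tag{10}$$

By (6), every entry of $A_a$ and $A_b$ is $(\mu+O(\varepsilon))/Q$. The dimension is fixed and the entries of $G_\ell,g,h$ are at most $\varepsilon$ in magnitude. So here and below, constants in error terms involving $\varepsilon$ are independent of both $\varepsilon$ and the machine. We may therefore use one small rational $\varepsilon$ for all machines.

Set $\omega_{ij}=1$ and $p_0=2\mu/(\kappa+1)$. Solving (2) gives $\theta_{ij\ell}=1/2+O(\varepsilon)$ for $\ell=a,b$. For small $\varepsilon$, this is a $\rho$-bounded table of the required form, and every $M_\ell$ is positive.

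**The greedy policy.** Under the constant word with letter $b$, we have $y_t=0$ and $N_t=m_t=s_t$, where $s_t=s\Lambda^{t-1}$. The entries of $M_b^t$ thus sum to $Q\Lambda^t$, so $(s_t)$ is an envelope with $K=Q$. Along this trajectory, the mean gains of $b$, $a$ and $\emptyset$ are respectively

$$\mu s_t,\qquad(\mu-\varepsilon^2)s_t,\qquad\frac{2\mu}{\kappa+1}s_t.$$

Let $t_0$ be the last round with $s_t\le\varepsilon^3n$. For $t\le t_0$ and large $n$, we have $\mathrm{err}_t=O(\varepsilon^3)$. So for small $\varepsilon$, greedy sends $b$ through round $t_0$ on typical runs, and

$$\|X_t\|\ge(1-O(\varepsilon^3))s_t\qquad(t\le t_0).\tag{11}$$

By Lemma A.4(2), its reward is $\Theta(n^{\chi(\Lambda)})$, whether or not the machine halts.

**Case 1: the machine does not halt.** Then $F_J<0$ at every positive integer point.

*The growth phase.* Consider the mean trajectory of any word over $\{a,b\}$. Its entries are positive, so $|y_t^{(1)}|\le N_t$ and $m_t\ge(1-\varepsilon)N_t>0$. Lemma A.5 now gives $y_t^{(1)}\ge0$ and $y_th\le0$. By (10),

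$$\|\bar X_t\|=N_t\le m_t\le s\Lambda^{t-1}=s_t.$$

Since $M_\emptyset\le M_b$, the bound $\|\bar X_t\|\le s_t$ also holds for words containing $\emptyset$. As $\bar X_1$ is uniform, it follows that $\|M_w\|\le Q\Lambda^{|w|}$ for every finite word. Apply Lemma A.3 to the word realized by an arbitrary policy. On typical runs,

$$\|X_t\|\le(1+O(\varepsilon^3))s_t\qquad(t\le t_0).\tag{12}$$

*Saturation.* Let $\Psi(z)=1-(1-z)e^{-\mu z}$. On $[0,1]$, this function is increasing and concave, with $\Psi(0)=0$ and $\Psi(z)\ge z$. In particular,

$$\Psi(\nu z)\ge\nu\Psi(z)\qquad(0\le\nu\le1).\tag{13}$$

Take any set with $|\mathbf S|=zn$ and any $\ell\in\{a,b\}$. In the notation of Lemma A.2,

$$\bar\psi_v=(\mu+O(\varepsilon))z,\qquad\sum_v|\psi_v-\bar\psi_v|\le2\eta n,\qquad|q_v-(1-e^{-\psi_v})|\le\frac{\kappa p_0}{d}\psi_v.$$

The second bound is (R3) with Cauchy–Schwarz. The third follows by summing $|1-x-e^{-x}|\le x^2$ over the edges into the inactive node $v$. So the expected active fraction after this round is $\Psi(z)+O(\varepsilon z)+o(1)$.

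Action $\emptyset$ gains no more than $b$, and greedy gains no less than $b$. Write $z_t=\|X_t\|/n$. On typical runs, for $t\le\ln^2n$,

$$\begin{aligned}z_{t+1}&\le(1+O(\varepsilon))\Psi(z_t)+o(1)&&\text{for every policy},\\ z_{t+1}&\ge(1-O(\varepsilon))\Psi(z_t)-o(1)&&\text{for greedy}.\end{aligned}$$

Define $\bar z_t=s_t/n$ for $t\le t_0$ and $\bar z_{t+1}=\Psi(\bar z_t)$ for $t\ge t_0$. From round $t_0$ on, $\bar z_t\ge\varepsilon^3/\Lambda$, so the $o(1)$ terms are at most $\varepsilon\bar z_t$. By monotonicity and (13), each round worsens the comparison of $z_t$ with $\bar z_t$ by at most a factor $1+O(\varepsilon)$.

Put $t_1=t_0+\lceil\varepsilon^{-1/2}\rceil$. Starting from (11) and (12), we conclude that for all $t\le t_1$,

$$z_t\le(1+O(\sqrt\varepsilon))\bar z_t\ \text{ for every policy},\qquad z_t\ge(1-O(\sqrt\varepsilon))\bar z_t\ \text{ for greedy}.$$

*Comparing rewards.* Let $\bar R=n\sum_{t\le t_1}\gamma^{t-1}\bar z_t$. Then $\bar R\ge n\gamma^{t_0-1}\varepsilon^3/\Lambda$. Rounds after $t_1$ contribute at most

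$$\frac{n\gamma^{t_1}}{1-\gamma}=O\big(\varepsilon^{-3}\gamma^{1/\sqrt\varepsilon}\big)\bar R=O(\sqrt\varepsilon)\bar R.$$

Subtracting the seeds changes the reward by $O(s)$, which is $o(\bar R)$ because $\chi(\Lambda)>\sigma$. Hence $\alpha_n\ge1-O(\sqrt\varepsilon)-o(1)$. This is at least $1-\xi$ for small $\varepsilon$ and large $n$.

**Case 2: the machine halts.** Let $(x_1,\dots,x_J)$ be a positive integer root of $D$. Let $w$ be the finite word with $J+1$ pulses, at rounds

$$1,\quad1+x_1,\quad\dots,\quad1+x_1+\dots+x_J,$$

ending at its last pulse. Run (10) on $w$ from $(m,y)=(1,0)$.

Each of the first $J$ pulses has fewer than $J$ predecessors, so $yh=0$ there. At the last pulse, (5) has exactly one term, and $yh=c_0F_J(x_1,\dots,x_J)=c_0$. The final value of $m$ is therefore $\Lambda^{|w|}+c_0$.

We now let the counter fade by sending $b$. In the coordinates $(m,y)$, the matrix $M_b$ is $\mathrm{diag}(\Lambda,I+G_b)$. Since $G_b$ is nilpotent, $\Lambda^{-j}M_b^j\to\mathrm{diag}(1,0)$ as $j\to\infty$. Thus $\Lambda^{-|w|-j}M_wM_b^j$ converges to a matrix whose only nonzero column is that of $m$, with diagonal entry

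$$1+c_0\Lambda^{-|w|}>1.$$

By continuity of the spectral radius, for some fixed $j$ the product $M_wM_b^j$ has spectral radius $x^{|w|+j}$ with $x>\Lambda$.

This product is positive in block coordinates. By the Perron–Frobenius theorem, the periodic word $wb^jwb^j\cdots$ has the envelope $sx^{t-1}$, and its mean trajectory has norm $\Omega(sx^t)$. Lemma A.4(2) shows that this schedule earns $\Omega(n^{\chi(x)})$. Greedy earns $O(n^{\chi(\Lambda)})$, so any positive $c'<\chi(x)-\chi(\Lambda)$ proves item 2. ∎
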